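# Private deflation without incoherence

Claude

*Autonomous unpublished manuscript*

## Abstract

A spectral norm guarantee for a low-rank approximation $B$ of a symmetric $n\times n$ matrix $A$ bounds both the largest and the smallest eigenvalue of $A-B$. Under entry-level differential privacy, it costs additive error of order $\sqrt n$ in the worst case, and known improvements assume that $A$ is incoherent. We show that either bound alone has a nearly dimension-free cost on every matrix. Our polynomial-time algorithm releases a matrix $B$ of rank at most $k$ with
$$A-B\preceq\big(\lambda_{k+1}(A)+\tilde O(\sqrt k/\varepsilon)\big)I.$$
It needs neither incoherence nor a spectral gap. The error is optimal up to logarithmic factors, even among algorithms allowed to output rank $n/2$. As consequences, the principal subspace of a nearly low-rank positive semidefinite matrix can be found privately whatever its coherence, and so can at least one of the two top singular vectors of any nearly rank-one matrix.

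## 1 Introduction

Deflation is a basic step in spectral computation. One subtracts a low-rank matrix from the input so that its largest eigenvalues disappear, and then works with what remains. When the entries of the input record ratings or relationships, the subtracted matrix must not expose them.

The differentially private algorithms of Kapralov and Talwar [KT13] and of Hardt and Roth [HR13] deflate in the classical way, by first approximating an eigenvector. They therefore inherit the cost of that problem. Hardt and Roth showed that this cost grows like $\sqrt n$ in the worst case, even if only single entries are protected. They also showed that $n$ can be replaced by the *coherence* of the matrix, which is small when the singular vectors are spread evenly over the coordinates. One heavy coordinate, however, brings the coherence back to order $n$.

This suggests a question that does not seem to have been considered. *Can we privately remove the large eigenvalues of a matrix whose eigenvectors we cannot privately find?*

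The hard instance of [HR13] gives a reason for hope. At maximal coherence it stores a database $s$ in one row, and its symmetric form is $A=e_1s^T+se_1^T$ with $s\perp e_1$. The top eigenvector reveals $s$. Yet for every $\alpha>0$,
$$A-\frac{\|s\|^2}{\alpha}\,e_1e_1^T\preceq\alpha I.$$
The subtracted matrix is a poor approximation of $A$. It removes the top eigenvalue all the same, and it reveals only $\|s\|$.

We show that this is a general phenomenon. Every symmetric matrix can be deflated privately and efficiently, with an error governed by the number of eigenvalues removed.

### 1.1 Our Results

Write $\lambda_1\ge\dots\ge\lambda_n$ for eigenvalues and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. Throughout, $0<\varepsilon\le1$ and $0<\delta\le1/2$.

**Theorem 1.1.** *Let $1\le k<n$. There is an $(\varepsilon,\delta)$-differentially private algorithm, running in expected polynomial time, that maps any symmetric $A\in\mathbb R^{n\times n}$ to a positive semidefinite $B$ of rank at most $k$ such that, with probability at least $1-1/n$,*
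$$A-B\preceq(\lambda_{k+1}(A)+\alpha)I,\qquad \alpha=O\!\left(\varepsilon^{-1}\sqrt{k+\log n}\,\log n\,\log(n/\delta)\right).$$

By the Courant–Fischer theorem, $\lambda_{k+1}(A)$ is the best possible value without privacy. The kernel of $B$ is thus a private near-minimizer in the min–max formula for $\lambda_{k+1}$. Applying the theorem to $-A$ controls the other end of the spectrum. Controlling both ends with one matrix $B$ costs $\Omega(\sqrt n)$ already for $k=1$ (Remark 6.4).

The dependence on $k$ is optimal, and a much larger output rank does not help.

**Theorem 1.2 (Informal).** *Let $\ln n\le k\le n/2$, let $\varepsilon$ be below a small constant, and let $\delta\le\varepsilon/\sqrt n$. Any $(\varepsilon,\delta)$-differentially private algorithm that guarantees $A-B\preceq(\lambda_{k+1}(A)+\alpha)I$ with $\operatorname{rank}B\le n/2$ has $\alpha=\Omega(\sqrt k/\varepsilon)$.*

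### 1.2 Singular vectors without incoherence

One-sided deflation gives new bounds for standard problems. Below, $\alpha$ is as in Theorem 1.1 up to a constant factor. The algorithms are efficient and $(\varepsilon,\delta)$-differentially private, and they succeed with probability $1-O(1/n)$.

**Corollary 1.3.** *Let $A\succeq0$ and $\theta=\lambda_{k+1}(A)+\alpha$. One can release an orthogonal projection $P$ of rank $k$ and a symmetric $\hat A$ of rank at most $k$ with the following properties.*

1. *The largest principal angle $\Theta$ between the range of $P$ and the top $k$ eigenspace of $A$ satisfies $\lambda_k(A)\sin^2\Theta\le\theta$.*
2. *$\lambda_i(PAP)\ge\lambda_i(A)-\theta$ for all $i\le k$.*
3. *$|x^T(\hat A-A)x|\le\eta\,x^TAx+3\theta/\eta$ for all unit vectors $x$ and all $\eta\in(0,1]$.*

For example, the range of a positive semidefinite matrix of rank $k$ can be found to any fixed accuracy once $\lambda_k\ge\tilde O(\sqrt k/\varepsilon)$. Earlier bounds require $\lambda_k$ of order $\sqrt n/\varepsilon$ as soon as one eigenvector in that range has one coordinate of constant size. The term $\lambda_{k+1}$ cannot be dropped from part 1 (Proposition 6.3).

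**Corollary 1.4.** *Let $A\in\mathbb R^{n_1\times n_2}$ be arbitrary, $n=n_1+n_2$ and $k<\min\{n_1,n_2\}$. One can release orthogonal projections $P_1,P_2$ of rank $k$ with*
$$\|(I-P_1)A(I-P_2)\|\le\sigma_{k+1}(A)+\alpha.$$
*For $k=1$, write $P_1=yy^T$ and $P_2=xx^T$, and let $u,v$ be a top singular pair. Then*
$$\sigma_1\sin\angle(y,u)\,\sin\angle(x,v)\le2\sigma_2+\alpha,\qquad \max\{\|Ax\|,\|A^Ty\|\}\ge\sigma_1-2\sigma_2-\alpha.$$

So a nearly rank-one matrix with $\sigma_1\gg\alpha$ can hide its left or its right singular vector from a private algorithm, but it cannot hide both.

### 1.3 Our Techniques

We maintain a public subspace $V$, a scalar $\theta\ge\lambda_{k+1}(A)$ and a diagonal matrix $D\succeq0$ such that $A\preceq\theta I+D$ on $V$. The goal is to drive $D$ to zero.

To make progress, we halve $D$ and repair the inequality with a secret diagonal penalty $K$, chosen by a log-determinant program. The optimality conditions force the inverse $X$ of the slack matrix to have small diagonal entries. This plays the role of incoherence: it makes a sample $z\sim N(0,X)$ private.

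We then restrict $V$ to the vectors orthogonal to $Dz$, and repeat. As long as the repair is expensive, $D^{1/2}z$ has a large component in a fixed $k$-dimensional space. These vectors are mutually orthogonal, so among $O(k)$ rounds the typical repair is cheap. The trace of $D$ therefore falls by a constant factor. In total we draw $\tilde O(k)$ samples, and composition gives error $\tilde O(\sqrt k/\varepsilon)$.

This leaves a subspace of codimension $O(k\log n)$. We reduce the rank to $k$ by estimating a Schur complement from noisy matrix–vector products.

The lower bound applies Gaussian integration by parts to a planted matrix of rank $k$. Random rounding of the entries makes the argument valid for single-entry changes.

### 1.4 Related Work

Adding noise to every entry [BDMN05, DTTZ14] achieves the conclusion of Theorem 1.1 with error $\tilde O(\sqrt n/\varepsilon)$. We know of no better earlier bound that holds for all matrices.

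Coherence-dependent guarantees began with [HR12, HR13] and were sharpened in [HP14, BDWY16]. The closest work is that of d'Orsi and Novikov [dN25]. They obtain
$$\sin\Theta=\tilde O\!\left(\frac{\sqrt{k\mu_k}}{\varepsilon(\sigma_k-\sigma_{k+1})}\right),$$
where $\mu_k\in[1,n/k]$ is the coherence of the top $k$ singular spaces. Their bound is stronger than Corollary 1.3 on incoherent inputs. For positive semidefinite inputs with $\lambda_{k+1}\ll\lambda_k$, ours becomes nontrivial, at every coherence, at the signal strength that theirs needs for $\mu_k=1$.

Coherence has recently been used under row-level privacy as well [NEN26, LNEN26]. Singhal and Steinke [SS21] obtain dimension-free subspace recovery from samples that lie in, or extremely near, a subspace. Chen, Sridharan and Steurer [CSS26] remove coherence assumptions from private MaxCut on graphs of low threshold rank. Their solutions are sign vectors, whereas our guarantee covers all unit vectors.

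Several of our tools are borrowed. Privacy through Gaussian samples with a data-dependent covariance goes back to Blocki, Blum, Datta and Sheffet [BBDS12]. Eliáš, Kapralov, Kulkarni and Lee [EKKL20] sampled from the optimum of a log-determinant regularized semidefinite program to release graph cuts, and Section 3 is a variant of their idea. Shrinking a public upper bound geometrically resembles the private preconditioning of [KLSU19]. Our main lower bound follows the fingerprinting and score attack method [BUV14, CWZ23]. The new ingredients are the trace reduction of Section 4 and the rank reduction of Section 5.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|E\|_1=\sum_{i,j}|E_{ij}|$. For symmetric matrices, $\langle M,N\rangle=\operatorname{tr}(MN)$. The notation $M\preceq_VN$ means that $x^TMx\le x^TNx$ for all $x$ in the subspace $V$. Every subspace is given an orthonormal basis by a fixed rule.

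**Definition 2.1.** Symmetric matrices $A,A'$ are *neighbors* if $\|A-A'\|_1\le2$. They are *entry neighbors* if they differ only at positions $(i,j)$ and $(j,i)$ for one pair $i,j$, and there by at most $1$. An algorithm $\mathcal M$ is *$(\varepsilon,\delta)$-differentially private* if
$$\Pr\{\mathcal M(A)\in S\}\le e^\varepsilon\Pr\{\mathcal M(A')\in S\}+\delta$$
for all neighbors $A,A'$ and all events $S$.

Our algorithms protect all neighbors. Our lower bounds assume only that entry neighbors are protected. We use post-processing, basic composition, and the Laplace and Gaussian mechanisms in their standard forms [DR14]. Running times refer to real arithmetic with exact sampling and eigendecomposition.

### 2.1 Privacy of Gaussian samples

For positive definite $\Sigma,\Sigma'$, let $\rho_j$ be the eigenvalues of $\Sigma^{-1}\Sigma'$, and put
$$d(\Sigma,\Sigma')=\Big(\sum_j\ln^2\rho_j\Big)^{1/2}.$$
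This is a metric, invariant under inversion and congruence [Bha07, Chapter 6]. Its square is additive over direct sums. Moreover, $d(\Sigma,\Sigma')\le\eta$ implies $e^{-\eta}\Sigma\preceq\Sigma'\preceq e^\eta\Sigma$.

**Fact 2.2.** *If $O$ has orthonormal columns and $\|R-O\|_F\le\eta\le1/2$, then $d(I,R^TR)\le4\eta$.*

*Proof.* By Mirsky's inequality, the singular values of $R$ satisfy $\sum_j(s_j-1)^2\le\eta^2$. For $s\ge1/2$ we have $|\ln s^2|\le4|s-1|$. ∎

The next lemma is a routine moment calculation, proved in Appendix B.

**Lemma 2.3 (Gaussian Sampling).** *Suppose an algorithm accesses its input only through at most $T$ adaptively chosen samples from nondegenerate centered Gaussians. Suppose that, for every history, the next covariance matrices under two neighboring inputs have the same size and are at distance at most*
$$\rho=\frac{\varepsilon}{8\sqrt{(T+\ln(1/\delta))\ln(1/\delta)}}.$$
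*Then the algorithm is $(\varepsilon,\delta)$-differentially private.*

### 2.2 Parameters

We make no attempt to optimize constants. Set
$$\ell=\lceil\ln 8n\rceil,\qquad L=11\ell,\qquad m=2^{16}k,$$
$$T=L\big(m+400(1+\ell)\big)+400(k+Lm+\ell),$$
$$\Delta=144\,\varepsilon^{-1}\sqrt{(T+\ln(1/\delta))\ln(1/\delta)},\qquad h=64\Delta.$$
By Lemma 2.3, drawing $T$ samples whose covariances move by at most $9/\Delta$ is $(\varepsilon/2,\delta)$-differentially private.

## 3 A stable diagonal penalty

In this section we dominate a symmetric matrix $C$ on a subspace $V$ by a diagonal matrix that depends stably on $C$.

Let the columns of $F$ be the orthonormal basis of $V$. For diagonal $K$, define
$$\Pi(K)=F^T(K-C)F\ \oplus\ K,\qquad f(K)=\frac{\operatorname{tr}K}{\Delta}-\ln\det\Pi(K)$$
on the nonempty domain where $\Pi(K)\succ0$. Also put
$$X(K)=F\big(F^T(K-C)F\big)^{-1}F^T,$$
with $X(K)=0$ if $V=\{0\}$.

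The function $f$ is strictly convex, and it diverges at the boundary of its domain and at infinity. It therefore has a unique minimizer $K^*$. Differentiating gives
$$X(K^*)_{ii}+1/K^*_{ii}=1/\Delta\qquad\text{for all }i.\tag{1}$$

**Lemma 3.1 (Stability).** *Let $C$ and $C'=C+E$ be neighbors, and let $\Pi,\Pi'$ be the matrices at their respective minimizers. Then $d(\Pi,\Pi')\le2/\Delta$.*

*Proof.* Write $K,X$ and $K',X'$ for the two optimal pairs, and put $\Sigma=\Pi^{-1}$ and $\Sigma'=\Pi'^{-1}$. With $\rho_j$ the eigenvalues of $\Sigma^{-1}\Sigma'$, define
$$J=\langle\Pi'-\Pi,\Sigma-\Sigma'\rangle=\sum_j(\rho_j+\rho_j^{-1}-2)=\|\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma'^{-1/2}\|_F^2.$$
Expanding the first expression by blocks gives
$$J=\langle K'-K,\ X+K^{-1}-X'-K'^{-1}\rangle+\langle E,X'-X\rangle.$$
The first term vanishes by (1), because $K'-K$ is diagonal.

For the second term, let $a_i=(F^Te_i,0)$. By Cauchy–Schwarz and (1),
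$$|X'_{ij}-X_{ij}|=|a_i^T(\Sigma'-\Sigma)a_j|\le\sqrt{X_{ii}}\,\sqrt J\,\sqrt{X'_{jj}}\le\sqrt J/\Delta.$$
Hence $J\le\|E\|_1\sqrt J/\Delta$, so $\sqrt J\le2/\Delta$. Finally, $\ln^2\rho\le\rho+\rho^{-1}-2$ for all $\rho>0$. ∎

Exact minimization is unnecessary. Let $\mathrm{Penalty}(C,V)$ be a deterministic routine that returns $K$ and $X=X(K)$ with $f(K)\le f(K^*)+1/(3\Delta^2)$. This asks for a point near the central path of a semidefinite program. Path following finds one in time polynomial in $n$, $\log\Delta$ and $\log(2+\|C\|)$ [NN94].

**Corollary 3.2.** *The output of $\mathrm{Penalty}(C,V)$ satisfies $C\preceq_VK$ and*
$$\frac1{2\Delta}\le X_{ii}+\frac1{K_{ii}}\le\frac2\Delta\qquad\text{for all }i.\tag{2}$$
*Replacing $C$ by a neighbor moves $\Pi(K)$ by distance at most $4/\Delta$.*

*Proof.* The first claim is feasibility. Let $e^{u_j}$ be the eigenvalues of $\Pi(K^*)^{-1}\Pi(K)$. By (1),
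$$f(K)-f(K^*)=\sum_j(e^{u_j}-1-u_j)\ge\tfrac13\sum_j\min\{u_j^2,1\}.$$
Thus $d(\Pi(K),\Pi(K^*))\le1/\Delta\le1/2$. The middle term of (2) is the quadratic form of $\Pi(K)^{-1}$ at $(F^Te_i,e_i)$, so (2) follows from (1). The last claim follows from Lemma 3.1 and the triangle inequality. ∎

## 4 Trading the penalty for a subspace

We now shrink a diagonal upper bound by giving up a few dimensions.

**Definition 4.1.** A *state* $(V,D,\theta)$ consists of a subspace, a diagonal matrix with entries in $\{0\}\cup[h,\infty)$, and a real number. It is *valid* if
$$\theta\ge\lambda_{k+1}(A)\qquad\text{and}\qquad A\preceq_V\theta I+D.$$

For a nonnegative diagonal matrix $M$, let $[M]$ be obtained by setting all entries smaller than $h$ to zero. Note that $M\preceq[M]+hI$.

> **Input:** Symmetric matrix $A$, state $(V,D,\theta)$.
>
> 1. Let $C=A-\theta I-D/2$ and $V_1=V$.
> 2. For $t=1$ to $m$:
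>    - (a) Let $(K_t,X_t)=\mathrm{Penalty}(C,V_t)$.
>    - (b) Draw $z_t\sim N(0,X_t)$.
>    - (c) Let $V_{t+1}=\{x\in V_t: x^TDz_t=0\}$.
> 3. Pick $\tau\in\{1,\dots,m\}$ uniformly. Draw $p=400(1+\ell)$ samples $y^{(j)}\sim N(0,K_\tau^{-1})$.
> 4. Let $\hat K$ be diagonal with $\hat K_{ii}=\frac{4p}{3}\big/\sum_j(y_i^{(j)})^2$.
>
> **Output:** The state $(V_\tau,\ [D/2]+[\hat K],\ \theta+2h)$.

*Figure 1: Shrinking the diagonal bound (Shrink).*

In the rest of this section the input state is valid. The first lemma shows that large penalties can occur only if the samples have large variance in the norm defined by $D$.

**Lemma 4.2.** *In every round, $(K,X)=(K_t,X_t)$ satisfies*
$$\sum_{i:\,K_{ii}\ge8\Delta}K_{ii}\le2\Delta\,\langle D,X\rangle.$$

*Proof.* Let $F$ be the basis of $V_t$, and put
$$R=K-C+D/2=K+(\theta I+D-A),\qquad Y=F(F^TRF)^{-1}F^T.$$
Since $R\succeq K-C$, we have $Y\preceq X$. Validity gives $K\preceq_{V_t}R$, and therefore
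$$Y\preceq F(F^TKF)^{-1}F^T\preceq K^{-1}.$$
The last step holds because $K^{1/2}F(F^TKF)^{-1}F^TK^{1/2}$ is an orthogonal projection.

The matrix $X-Y$ is positive semidefinite with range in $V_t$. Also $\langle K-C,X\rangle=\langle R,Y\rangle=\dim V_t$. Hence
$$\sum_iK_{ii}(X-Y)_{ii}\le\langle R,X-Y\rangle=\tfrac12\langle D,X\rangle.$$
Every term on the left is nonnegative. If $K_{ii}\ge8\Delta$, then (2) gives
$$(X-Y)_{ii}\ge\frac1{2\Delta}-\frac2{K_{ii}}\ge\frac1{4\Delta},$$
which proves the lemma. ∎

The second lemma shows that this variance is small in a typical round. Here we use the condition $\theta\ge\lambda_{k+1}(A)$.

**Lemma 4.3.** $\mathbb E\langle D,X_\tau\rangle\le\operatorname{tr}D/(16\Delta)$.

*Proof.* We first find an orthogonal projection $P$ of rank at most $k$ such that
$$x^T(A-\theta I)x\le\|PD^{1/2}x\|^2\qquad\text{for all }x\in V.\tag{3}$$
For $\eta>0$, choose a basis $(b_j)$ of $V$ that is orthonormal for $D+\eta I$ and diagonalizes the form $A-\theta I$. By validity, the diagonal values $\nu_j$ are at most $1$, and at most $k$ of them are positive. Let $P_\eta$ project onto the span of the vectors $(D+\eta I)^{1/2}b_j$ with $\nu_j>0$. Then (3) holds with $P_\eta$ and $D+\eta I$. Take $P$ to be a limit point of $P_\eta$ as $\eta\to0$. It does not depend on the samples.

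Put $w_t=D^{1/2}z_t$ and $s=\operatorname{rank}D$, so that $s\le\operatorname{tr}D/h$. Condition on the rounds before $t$, and let $F$ be the basis of $V_t$. We can write $z_t=Sg$, where $g$ is standard Gaussian and
$$S=F\big(F^T(K_t-C)F\big)^{-1/2}.$$
Let $\bar g$ be the orthogonal projection of $g$ onto the row space of $D^{1/2}S$, and let $\bar z=S\bar g$. Then $\bar z\in V$, $D^{1/2}\bar z=w_t$ and $\mathbb E\|\bar g\|^2\le s$. By (3) and $K_t\succ0$,
$$\tfrac12\|w_t\|^2-\|Pw_t\|^2\le-\bar z^TC\bar z\le\bar z^T(K_t-C)\bar z=\|\bar g\|^2.$$
Taking expectations gives
$$\mathbb E\langle D,X_t\rangle=\mathbb E\|w_t\|^2\le2\,\mathbb E\|Pw_t\|^2+2s.\tag{4}$$

Step 2(c) makes $w_1,\dots,w_m$ mutually orthogonal. Hence the ratios $\|Pw_t\|^2/\|w_t\|^2$, taken over the nonzero $w_t$, lie in $[0,1]$ and sum to at most $k$. By Cauchy–Schwarz,
$$\sum_t\|Pw_t\|^2\le\sqrt k\,\Big(\sum_t\|w_t\|^4\Big)^{1/2}.$$
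Given the past, $w_t$ is a centered Gaussian. The conditional mean of $\|w_t\|^4$ is therefore at most $3\langle D,X_t\rangle^2$, which is at most $12(\operatorname{tr}D/\Delta)^2$ by (2). Averaging (4) over $t$ and applying Jensen's inequality, we get
$$\mathbb E\langle D,X_\tau\rangle\le\left(2\sqrt{\frac{12k}{m}}+\frac2{64}\right)\frac{\operatorname{tr}D}{\Delta}\le\frac{\operatorname{tr}D}{16\Delta}.\qquad∎$$

**Lemma 4.4 (Trace Reduction).** *Let $\mathcal G$ be the event $K_\tau\preceq\hat K\preceq2K_\tau$. Then $\Pr(\mathcal G)\ge1-2ne^{-4\ell}$, and on $\mathcal G$ the output state is valid. Its diagonal matrix $D'$ satisfies*
$$\mathbb E[\mathbf 1_{\mathcal G}\operatorname{tr}D']\le\tfrac34\operatorname{tr}D.$$

*Proof.* For the probability bound, apply Fact A.1 with $r=1$ to each coordinate. On $\mathcal G$,
$$A=\theta I+D/2+C\ \preceq_{V_\tau}\ \theta I+D/2+\hat K\ \preceq\ (\theta+2h)I+D',$$
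so the new state is valid.

Also on $\mathcal G$, an entry that survives in $[\hat K]$ has $(K_\tau)_{ii}\ge h/2\ge8\Delta$. Lemma 4.2 then gives $\operatorname{tr}[\hat K]\le4\Delta\langle D,X_\tau\rangle$. By Lemma 4.3, the right side has mean at most $\operatorname{tr}D/4$. Adding $\operatorname{tr}[D/2]\le\operatorname{tr}D/2$ completes the proof. ∎

## 5 Rank $k$ deflation

Repeating Shrink produces a valid state with $D=0$ and codimension $r=O(k\log n)$. It remains to turn such a state into a matrix of rank $k$.

Let $F$ and $U$ be the bases of $V$ and $V^\perp$. We write $\operatorname{sym}(M)=(M+M^T)/2$ and $Y^\dagger=Y^T(YY^T)^{-1}$. For symmetric $M$, the matrix $M_+$ is obtained by replacing negative eigenvalues with zero.

> **Input:** Symmetric matrix $A$, subspace $V$ of codimension $r$, number $\theta$.
>
> 1. Let $\bar A$ be the symmetric matrix nearest to $A$ in Frobenius norm with $\bar A\preceq_V\theta I$. (Cap the eigenvalues of the block $F^TAF$ at $\theta$.) Put $M=\bar A-(\theta+16\Delta)I$.
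> 2. Let $H=U-F(F^TMF)^{-1}F^TMU$, $\ G=H^TH$ and $Q=H^TMH$.
> 3. Let $p=400(r+\ell)$, and draw independent standard Gaussian $\Xi_1,\Xi_2\in\mathbb R^{r\times p}$. Put $Y_1=G^{-1/2}\Xi_1$ and $Y_2=QY_1+\Delta G^{1/2}\Xi_2$.
> 4. Let $\hat G=\frac{4p}3(Y_1Y_1^T)^{-1}$ and $\hat Q=\operatorname{sym}(Y_2Y_1^\dagger)-2\Delta\hat G$.
>
> **Output:** $B=U\hat Q_+U^T$.

*Figure 2: Rank reduction (Compress).*

On every input,
$$F^TMF\preceq-16\Delta I,\qquad U^TH=I,\qquad F^TMH=0.\tag{5}$$
The matrix $Q$ is a Schur complement of $M$. Its entries may be very sensitive to $A$, but its sensitivity relative to $G$ is bounded. This is why step 3 shapes the noise by $G$.

**Lemma 5.1.** *The $p$ pairs of corresponding columns of $Y_1$ and $Y_2$ are independent centered Gaussian vectors. Replacing $A$ by a neighbor moves their covariance by distance at most $9/\Delta$.*

*Proof.* The covariance is $\Sigma(G,G,Q)$, where
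$$\Sigma(G_1,G_2,Q)=RR^T,\qquad R=\begin{pmatrix}I&0\\Q&I\end{pmatrix}\begin{pmatrix}G_1^{-1/2}&0\\0&\Delta G_2^{1/2}\end{pmatrix}.$$
Use primes for the neighboring input. Projection onto a closed convex set is nonexpansive, so $E=M'-M$ has $\|E\|_F\le2$.

The columns of $H'-H$ lie in $V$. By (5), this gives $Q'=H'^TM'H$ and $Q=H'^TMH$, and also
$$H'-H=-F(F^TM'F)^{-1}F^TEH,\qquad Q'-Q=H'^TEH.$$
Both $HG^{-1/2}$ and $H'G'^{-1/2}$ have orthonormal columns. Consequently
$$\|(H'-H)G^{-1/2}\|_F\le\frac1{8\Delta},\qquad\|G'^{-1/2}(Q'-Q)G^{-1/2}\|_F\le2.$$
The first bound and Fact 2.2 give $d(G,G')\le1/(2\Delta)$.

Now change the arguments of $\Sigma$ one at a time:
$$(G,G,Q)\to(G,G',Q)\to(G,G',Q')\to(G',G',Q').$$
By congruence invariance, the first and last steps each have length $d(G,G')$. The middle step multiplies $R$ on the right by
$$\begin{pmatrix}I&0\\Z&I\end{pmatrix},\qquad Z=\Delta^{-1}G'^{-1/2}(Q'-Q)G^{-1/2}.$$
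Since $\|Z\|_F\le2/\Delta$, Fact 2.2 bounds its length by $8/\Delta$. The three lengths sum to at most $9/\Delta$. ∎

**Lemma 5.2.** *If $(V,0,\theta)$ is valid, then with probability at least $1-4e^{-4\ell}$ the output of Compress has rank at most $k$ and satisfies $A-B\preceq(\theta+28\Delta)I$.*

*Proof.* By Fact A.1, with the stated probability all squared singular values of $\Xi_1$ and $\Xi_2$ lie in $[2p/3,4p/3]$. Then $G\preceq\hat G\preceq2G$ and $\|\Xi_2\Xi_1^\dagger\|\le2$. Since
$$Y_2Y_1^\dagger=Q+\Delta G^{1/2}\Xi_2\Xi_1^\dagger G^{1/2},$$
it follows that
$$Q-6\Delta G\preceq\hat Q\preceq Q.$$
Validity gives $\bar A=A$ and shows that $M$ has at most $k$ positive eigenvalues. The same then holds for $Q=H^TMH$ and for $\hat Q$. Thus $\operatorname{rank}B\le k$.

Given $x\in\mathbb R^n$, put $a=U^Tx$ and $y=x-Ha\in V$. By (5),
$$x^TMx=a^TQa+y^TMy\le x^TBx+6\Delta\|Ha\|^2-16\Delta\|y\|^2.$$
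As $\|Ha\|^2\le2\|x\|^2+2\|y\|^2$, the right side is at most $x^TBx+12\Delta\|x\|^2$. Substituting $M=A-(\theta+16\Delta)I$ proves the claim. ∎

### 5.1 The complete algorithm

> **Input:** Symmetric $A\in\mathbb R^{n\times n}$, rank $k$, privacy parameters $\varepsilon,\delta$.
>
> 1. Add independent $\mathrm{Lap}(8/\varepsilon)$ noise to $\lambda_{k+1}(A)$ and to each $A_{ij}$ with $i\le j$. Call the results $\tilde\lambda$ and, after symmetric completion, $\tilde A$.
> 2. Let $V$ be the orthogonal complement of the top $k$ eigenvectors of $\tilde A$. Let $D=nhI$ and $\theta=\tilde\lambda+\Delta$.
> 3. Repeat $L$ times: $(V,D,\theta)\leftarrow\mathrm{Shrink}(A,V,D,\theta)$.
> 4. Let $B=\mathrm{Compress}(A,V,\theta)$.
>
> **Output:** $B$ if its rank is at most $k$, and $0$ otherwise.

*Figure 3: Private deflation.*

*Proof of Theorem 1.1.* **Privacy.** The quantities in step 1 have joint $\ell_1$-sensitivity at most $4$, so that step is $(\varepsilon/2,0)$-differentially private.

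Afterwards, every state, every subspace $V_t$ and the output are functions of step 1, the indices $\tau$ and the Gaussian samples. We regard $z_t$ as a sample in the coordinates of $V_t$. The final codimension is at most $k+Lm$, so there are at most $T$ samples.

Fix a history. Neighboring inputs then give neighboring matrices $C$ in Shrink. Each covariance used there is a diagonal block of $\Pi(K_t)^{-1}$, so it moves by at most $4/\Delta$ by Corollary 3.2. The covariance in Compress moves by at most $9/\Delta$ by Lemma 5.1. Neither bound requires a valid state. By Lemma 2.3, steps 3 and 4 are $(\varepsilon/2,\delta)$-differentially private, and basic composition finishes the argument.

**Accuracy.** Except with probability $(n^2+1)e^{-\varepsilon\Delta/8}$, all noise terms in step 1 have magnitude at most $\Delta$. In that case
$$\lambda_{k+1}(A)\le\theta\le\lambda_{k+1}(A)+2\Delta,\qquad\|\tilde A-A\|\le n\Delta.$$
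Weyl's inequality gives $A\preceq_V(\lambda_{k+1}(A)+2n\Delta)I$, so the initial state is valid.

Let $\mathcal H$ be the event that this happens and that $\mathcal G$ holds in all $L$ calls to Shrink. Iterating Lemma 4.4 shows that the final state is valid on $\mathcal H$, and that
$$\mathbb E[\mathbf 1_{\mathcal H}\operatorname{tr}D]\le(3/4)^Ln^2h\le e^{-3\ell}n^2h.$$
A nonzero $D$ has trace at least $h$. Hence $\Pr\{\mathcal H\text{ and }D\ne0\}\le n^2e^{-3\ell}$.

When $\mathcal H$ holds and $D=0$, Lemma 5.2 applies. It gives the theorem with $\alpha=(128L+30)\Delta$. This has the stated order because $T=O((k+\ell)\ell)$. The total failure probability is at most
$$(n^2+1)e^{-\varepsilon\Delta/8}+2nLe^{-4\ell}+n^2e^{-3\ell}+4e^{-4\ell}\le1/n.$$

**Running time.** Apart from linear algebra, the algorithm makes $O(k\log n)$ calls to Penalty. ∎

### 5.2 From deflation to singular vectors

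*Proof of Corollary 1.3.* Run the algorithm with half the privacy budget. Let $P=WW^T$, where $W$ has $k$ orthonormal columns whose span contains the range of $B$. Since $(I-P)B=0$ and $A\succeq0$,
$$\|A^{1/2}(I-P)\|^2=\|(I-P)A(I-P)\|\le\theta.\tag{6}$$

For part 1, let $U_k$ hold the top $k$ eigenvectors. Then $A\succeq\lambda_kU_kU_k^T$, so (6) gives $\lambda_k\|(I-P)U_k\|^2\le\theta$.

For part 2, (6) gives $A^{1/2}PA^{1/2}\succeq A-\theta I$. The left side has the same eigenvalues as $PAP$.

For part 3, note that $W^TAW$ has Frobenius sensitivity at most $2$ once $W$ is public. Use the remaining budget to release $W^TAW+N$ by the Gaussian mechanism, with $N$ symmetric. With probability at least $1-1/n$,
$$\|N\|=O\big(\varepsilon^{-1}\sqrt{(k+\log n)\log(1/\delta)}\big)\le\alpha\le\theta.$$
Put $\hat A=PAP+WNW^T$. For a unit vector $x$, (6) shows that $\|A^{1/2}Px\|$ and $\|A^{1/2}x\|$ differ by at most $\sqrt\theta$. Therefore
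$$|x^T(\hat A-A)x|\le2\sqrt{\theta\,x^TAx}+2\theta\le\eta\,x^TAx+3\theta/\eta.\qquad∎$$

*Proof of Corollary 1.4.* As in [HR13], pass to the symmetric matrix $\left(\begin{smallmatrix}0&A\\A^T&0\end{smallmatrix}\right)$. Its $(k+1)$-st eigenvalue is $\sigma_{k+1}(A)$, and changing one entry of $A$ by at most $1$ yields a neighbor. Apply Theorem 1.1 to it.

Choose $P_1$ and $P_2$ so that their ranges contain the two coordinate projections of the range of $B$. If $a\in\ker P_1$ and $b\in\ker P_2$ are unit vectors, then $(a,b)/\sqrt2\in\ker B$. Hence $a^TAb\le\sigma_{k+1}+\alpha$, which is the first claim.

For $k=1$, combine this with $\|A-\sigma_1uv^T\|=\sigma_2$ to get
$$\sigma_1\|(I-P_1)u\|\,\|(I-P_2)v\|\le2\sigma_2+\alpha.$$
The smaller of the two angles, say $\phi=\angle(x,v)$, then satisfies $\sigma_1\sin^2\phi\le2\sigma_2+\alpha$. So $\|Ax\|\ge\sigma_1\cos^2\phi\ge\sigma_1-2\sigma_2-\alpha$. The other case is symmetric. ∎

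## 6 Lower Bounds

In this section, algorithms need only be private for entry neighbors, and we assume $\delta\le\varepsilon/\sqrt n$.

**Theorem 6.1.** *There is an absolute constant $c>0$ with the following property. Let $n\ge2$, $\ln n\le k\le n/2$ and $\varepsilon\le c$. Suppose an $(\varepsilon,\delta)$-differentially private algorithm outputs a subspace $V\subseteq\mathbb R^n$ of dimension at least $n/2$. Then there is a symmetric integer matrix $A$ on which, with probability at least $1/256$,*
$$\max_{x\in V,\ \|x\|=1}x^TAx\ \ge\ \sigma_{k+1}(A)+\frac{\sqrt k}{768\,\varepsilon}.$$

Theorem 1.2 follows by taking $V=\ker B$, since $\sigma_{k+1}\ge\lambda_{k+1}$. We need one standard consequence of privacy.

**Lemma 6.2.** *Suppose two distributions $\mu_0,\mu_1$ satisfy the $(\varepsilon,\delta)$ inequality in both directions, and let $\mu$ be any mixture of them. For every bounded function $\psi$,*
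$$|\mathbb E_{\mu_1}\psi-\mathbb E_{\mu_0}\psi|\le2\varepsilon\,\mathbb E_\mu|\psi|+2\delta\sup|\psi|.$$

*Proof.* The densities satisfy
$$|p_1-p_0|\le(e^\varepsilon-1)\min\{p_0,p_1\}+(p_1-e^\varepsilon p_0)_++(p_0-e^\varepsilon p_1)_+.$$
Each of the last two terms integrates to at most $\delta$, and $e^\varepsilon-1\le2\varepsilon$. ∎

*Proof of Theorem 6.1.* Let $Z\in\mathbb R^{n\times k}$ be standard Gaussian, and put
$$S=ZZ^T,\qquad\gamma=\frac{\sqrt k}{48\varepsilon},\qquad\bar A=\frac\gamma nS.$$
Obtain a symmetric $A$ by rounding each $\bar A_{ij}$ with $i\le j$ to an adjacent integer, independently and without bias. Let $P$ be the projection onto the output subspace.

**The output retains part of the planted matrix.** Put $\Phi(\bar A)=\mathbb E[P\mid\bar A]$. As a function of the entries $\bar A_{ij}$ with $i\le j$, this is the piecewise multilinear interpolation of a bounded function on the integer lattice. In particular, it is Lipschitz. Almost everywhere, $\partial_{ij}\Phi$ is the difference between the conditional means of $P$ when entry $\{i,j\}$ is rounded up and when it is rounded down.

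Gaussian integration by parts in each $Z_{ia}$ gives
$$\mathbb E\operatorname{tr}(Z^TPZ)=\sum_{i,a}\mathbb E\big[Z_{ia}(\Phi Z)_{ia}\big]=k\,\mathbb E\operatorname{tr}P+\frac\gamma n\sum_{i,j}(1+\mathbf 1_{i=j})\,\mathbb E\big[((\partial_{ij}\Phi)S)_{ij}\big].$$
The first term is at least $nk/2$.

To bound the second, fix $Z$ and apply Lemma 6.2 to the two roundings of entry $\{i,j\}$. Take $\psi(P)=(PS)_{ij}$, so that $|\psi|\le\|Se_j\|$. The second term then has magnitude at most
$$\frac{2\gamma}n\,\mathbb E\Big[2\varepsilon\|PS\|_1+2\delta n\sum_j\|Se_j\|\Big]\le4\gamma(\varepsilon+\delta\sqrt n)\,\mathbb E\|S\|_F\le\frac{nk}4.$$
Here we used $\mathbb E\|S\|_F^2=nk(n+k+1)\le2n^2k$.

Thus $R=\operatorname{tr}(Z^TPZ)/(nk)$ has mean at least $1/4$. Since $0\le R\le\|Z\|_F^2/(nk)$, we also have $\mathbb ER^2\le2$. By Cauchy–Schwarz, $\Pr\{R\ge1/8\}\ge1/128$. On this event,
$$\|P\bar AP\|=\frac\gamma n\|Z^TPZ\|\ge\gamma R\ge\gamma/8.$$

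**The rounding error is small.** Given $Z$, the entries of $N=A-\bar A$ on and above the diagonal are independent and centered. They are bounded by $1$ and have variance at most $|\bar A_{ij}|$. The largest row sum of variances is therefore at most
$$\frac\gamma n\max_i\|Se_i\|_1\le\frac\gamma{\sqrt n}\,\|Z\|\max_i\|Z^Te_i\|.$$
Standard Gaussian estimates give $\mathbb E\|Z\|^2=O(n)$ and $\mathbb E\max_i\|Z^Te_i\|^2=O(k+\log n)=O(k)$. So the displayed quantity has mean $O(\gamma\sqrt k)=O(\varepsilon\gamma^2)$. Also $\sqrt{\ln n}\le\sqrt k=48\varepsilon\gamma$. Theorem A.2 now yields $\mathbb E\|N\|=O(\sqrt\varepsilon\,\gamma)$. For $c$ small enough, $\Pr\{\|N\|>\gamma/32\}\le1/256$.

With probability at least $1/256$, both $R\ge1/8$ and $\|N\|\le\gamma/32$ hold. Then some unit $x\in V$ has $x^TAx\ge3\gamma/32$. Since $\bar A$ has rank $k$, we have $\sigma_{k+1}(A)\le\gamma/32$. The difference is at least $\gamma/16$, and averaging yields a fixed matrix $A$. ∎

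Finally, we show that the tail eigenvalue in Corollary 1.3 is necessary. The instance is a variant of the one in [HR13].

**Proposition 6.3.** *Let $n\ge3$, $0<\beta\le1/2$ and $0<\lambda\le\sqrt{n-1}$. For every $(\varepsilon,\delta)$-differentially private algorithm that outputs a unit vector $x$, there is an $A\succeq0$ with $\lambda_1=\lambda$, $\lambda_2=\beta\lambda$ and top eigenvector $u$ such that*
$$\mathbb E\sin^2\angle(x,u)\ge\beta-2\varepsilon\sqrt\beta.$$

*Proof.* Choose $s$ uniformly from $\{\pm1/\sqrt{n-1}\}^{n-1}$, and let
$$A=\lambda\begin{pmatrix}1-\beta&\sqrt{\beta(1-\beta)}\,s^T\\\sqrt{\beta(1-\beta)}\,s&\beta I\end{pmatrix}.$$
The eigenvalues are $\lambda$, then $\beta\lambda$ with multiplicity $n-2$, and $0$. The top eigenvector is $u=(\sqrt{1-\beta},\sqrt\beta\,s)$. Flipping one sign of $s$ gives an entry neighbor.

Write $x=(x_0,y)$. Apply Lemma 6.2 to the sign of each $s_i$ with $\psi=x_0y_i$, and sum over $i$. This gives
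$$\mathbb E\,x_0\langle y,s\rangle\le\varepsilon\,\mathbb E|x_0|\|y\|+\delta\sqrt n/2\le\varepsilon.$$
Since $\beta\le1-\beta$, we have $\langle x,u\rangle^2\le1-\beta+2\sqrt{\beta(1-\beta)}\,x_0\langle y,s\rangle$. Take expectations and fix a worst choice of $s$. ∎

**Remark 6.4.** If $B$ has rank at most one and its rows are multiples of the unit vector $x$, then
$$\|A-B\|\ge\|A(I-xx^T)\|\ge\lambda_1\sin\angle(x,u).$$
Take $\beta=1/2$, $\lambda=\sqrt{n-1}$ and $\varepsilon\le1/20$ above. The sine is then at least $0.6$ with probability at least $0.1$, in which case $\|A-B\|\ge\sigma_2(A)+0.1\sqrt{n-1}$. So Theorem 1.1 has no two-sided analogue, even for positive semidefinite inputs.

## 7 Conclusions and Open Problems

Removing the $k$ largest eigenvalues of a matrix under entry-level privacy costs $\sqrt k/\varepsilon$, up to logarithmic factors, whatever the coherence. Three questions remain open.

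1. Can the error $\tilde O(\sqrt k/\varepsilon)$ be achieved with $\delta=0$? Which logarithmic factors are necessary when $\delta>0$?
2. Private power iteration runs in nearly linear time, whereas our algorithm solves $O(k\log n)$ convex programs. Can matrix–vector products replace them?
3. Is there a single private orthonormal basis whose first $k$ vectors span the range of a near-optimal $B$ for every $k$ at once?

## Appendix A: Deviation bounds

**Fact A.1.** *Let $p=400(r+\ell)$. Except with probability $2e^{-4\ell}$, all squared singular values of an $r\times p$ standard Gaussian matrix lie in $[2p/3,4p/3]$.*

*Proof.* By [DS01], the singular values lie within $\sqrt r+t$ of $\sqrt p$, except with probability $2e^{-t^2/2}$. For $t=\sqrt{8\ell}$ we have $\sqrt r+t\le3\sqrt{r+\ell}=0.15\sqrt p$. ∎

**Theorem A.2 ([BvH16], with symmetrization).** *Let $N$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, centered and bounded by $1$ in magnitude. Then*
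$$\mathbb E\|N\|=O\bigg(\max_i\Big(\sum_j\mathbb EN_{ij}^2\Big)^{1/2}+\sqrt{\log n}\bigg).$$

## Appendix B: Proof from Section 2

*Proof of Lemma 2.3.* Put $q=2\ln(1/\delta)/\varepsilon\ge1$. Then $q\rho\le1/4$ and $2Tq^2\rho^2\le\ln(1/\delta)$.

Fix two neighbors and a history. After a linear change of variables, the next covariances are $I$ and $\operatorname{diag}(e^{-u_j})$, where $\sum_ju_j^2\le\rho^2$. The log-likelihood ratio of the sample $x$ is $\sum_j\mathcal L_j$, with
$$\mathcal L_j=-u_j/2+(e^{u_j}-1)x_j^2/2.$$
Let $w_j=q(e^{u_j}-1)$. Since $q|u_j|\le1/4$, we have $w_j^2\le2q^2u_j^2$ and $|w_j|\le1/2$. Under the first input,
$$\ln\mathbb Ee^{q\mathcal L_j}=-\tfrac12\big(qu_j+\ln(1-w_j)\big)\le\tfrac12\big(q(e^{u_j}-1-u_j)+w_j^2\big)\le2q^2u_j^2.$$
The coordinates are independent. Conditioning successively on the history, the log-likelihood ratio $\mathcal L$ of the whole transcript satisfies $\mathbb Ee^{q\mathcal L}\le e^{2Tq^2\rho^2}\le1/\delta$. Markov's inequality gives $\Pr\{\mathcal L>\varepsilon\}\le e^{-q\varepsilon}/\delta=\delta$, which implies $(\varepsilon,\delta)$-differential privacy. ∎
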